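# Follow the Regularized Leader Can Miss Nash Equilibria in Finite Potential Games, but Not with Two Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the regularized leader (FTRL) increases the potential of a potential game. With entropic or Euclidean regularization, it is known to approach Nash equilibria when the game is finite. We show that this is false for FTRL in general. We construct a finite three-player identical-interest game and a strongly convex regularizer under which every player, at every time, can gain a fixed constant by deviating. The regularizer is smooth inside the simplex and arbitrarily close to negative entropy. The result holds in continuous time, and in discrete time with any prescribed learning rate.

We complement it with two convergence theorems. In finite two-player potential games, FTRL approaches the set of Nash equilibria under *every* continuous strongly convex regularizer. With any number of players, and for any analytic objective on a polytope, the stationarity gap vanishes whenever the regularizer is continuously differentiable up to the boundary. The latter result rests on a Lipschitz version of the Łojasiewicz inequality, which we derive from the Fefferman–Shvartsman finiteness principle.

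## 1 Introduction

*Follow the regularized leader* (FTRL) plays the strategy that maximizes cumulative payoff minus a strongly convex penalty. Multiplicative weights is the case where the penalty is negative entropy. The regret analysis of FTRL treats all penalties alike, since it uses only their range and their strong convexity.

One would expect a similarly general theory in potential games (Monderer and Shapley, 1996). There, continuous-time FTRL never decreases the potential, and the same holds in discrete time for a small learning rate. Yet convergence to Nash equilibria has been established only for special regularizers. Anagnostides, Panageas, Patris, and Sandholm (2026a) pointed out this gap and proved that convergence can take exponential time.

The same authors later found a smooth objective on which Euclidean FTRL never approaches stationarity (Anagnostides et al., 2026b). They also proved that such an objective cannot be analytic when the domain is a polytope, so their example cannot come from a finite game. They noted that steep regularizers, such as entropy, would need new ideas. The central question thus remained open:

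> *Does FTRL approach the set of Nash equilibria in every finite potential game, whatever the regularizer?*

We show that the answer is yes for two players and no for three.

### 1.1 Our results

A *regularizer* is a continuous, strongly convex function on the compact strategy set. We write $H(x)=\sum_a x_a\log x_a$ for negative entropy.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$, there are a finite symmetric three-player identical-interest game, with payoffs bounded by an absolute constant, and a regularizer $h$ with the following properties.*

1. *$|h-H|\le\varepsilon$ on the simplex, $h-(1-\varepsilon)H$ is convex, and $h$ is $C^\infty$ on the relative interior.*
2. *If all players run continuous-time FTRL with $h$ from zero initial scores, then at every time each player can gain at least $1/5$ by deviating.*

*The same holds in discrete time for any learning rate $\eta>0$ fixed in advance. If $H$ is replaced by relative entropy to a suitable fully mixed prior, one game with 88 actions per player works for all $\varepsilon$ and $\eta$.*

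Thus an arbitrarily small uniform change to the regularizer of multiplicative weights can destroy convergence. Our $h$ is steep, so the dynamics are also mirror descent. In optimization terms, we obtain a cubic polynomial on a simplex for which mirror descent has no stationary accumulation point.

**Proof overview.** We prescribe a path first and construct the regularizer afterwards. The probabilities of three main actions rotate at constant speed in $\log t$. At every time, one of three further actions is profitable, but each has very negative cumulative payoff and is almost never played. This way of turning oscillation into a persistent gap comes from Anagnostides et al. (2026b).

The difficulty is to sustain the rotation with a polynomial potential. Rotation after time $t$ uses up an amount of potential of order $1/t$, which we store in some small coordinates. Ordinarily the gradient on these coordinates would accumulate and drain them too early. We cancel that gradient exactly with a product of two rapidly oscillating coordinates. This introduces new gradients, but they oscillate and accumulate very little.

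The gradient that we cancel is orthogonal to the velocity of the coordinates on which it acts. Because of this identity, the required scores turn out to be the gradients of a convex function along the path.

**Convergence.** The construction needs a cubic term and a regularizer that is irregular near the boundary. Both are necessary. The next two theorems allow arbitrary initial scores. They hold in continuous time, and in discrete time for $\eta\le\mu/L$, where $\mu$ is the modulus of strong convexity and $L$ is the smoothness constant of the potential.

**Theorem 1.2.** *For every quadratic objective on a product of simplices and every regularizer, the Karush–Kuhn–Tucker (KKT) gap of FTRL tends to zero. In particular, FTRL approaches the set of Nash equilibria in every finite two-player potential game.*

**Theorem 1.3.** *For every analytic objective on a polytope, the KKT gap of FTRL tends to zero if the regularizer has the form $G+R$, where $G$ is convex and $C^1$ up to the boundary and $R$ is mild (Definition 5.3). The zero function and the negative Shannon and Tsallis entropies are mild.*

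Taking $R=0$ proves convergence in all finite potential games for the whole class of continuously differentiable regularizers defined by Anagnostides et al. (2026a). We assume no bound on the Hessian of $G$, nor that $G$ is separable, analytic, or definable.

### 1.2 Further related work

**Learning in potential games.** Convergence results for entropic dynamics include those of Losert and Akin (1983) for quadratic potentials, and of Kleinberg et al. (2009), Palaiopanos et al. (2017), and Héliou et al. (2017). Anagnostides et al. (2026b) prove pointwise convergence of continuous-time Euclidean FTRL for analytic objectives on polytopes. Simultaneous regret matching was recently shown to fail in finite potential games (arXiv:2612.30801). That is a different learning rule, without the monotonicity guarantee of FTRL.

**Mirror descent at the boundary.** Mirror dynamics can have rest points on the boundary that are not stationary; see Ding and Toh (2025). Chen, Fan, and So (2026) prove pointwise convergence for subanalytic objectives and separable Legendre kernels with closed domain and subanalytic reciprocal second derivative. For the standard kernels, their conclusion is stronger than that of Theorem 1.3. Our contribution there is to allow an arbitrary convex $C^1$ term.

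Bolte and Pauwels (2022) construct a Legendre kernel for which mirror descent does not converge pointwise. Their objective is linear, so the KKT gap still vanishes. Like them, we obtain a kernel by convex interpolation.

**Techniques.** Our interpolation uses the envelope construction for cyclically monotone data (Rockafellar, 1970, Section 24). Producing a steady force from fast oscillations is familiar in vibrational control (Meerkov, 1980). Theorem 1.2 uses the Fenchel coupling of Mertikopoulos and Sandholm (2016), whose continuity properties on polytopes are related to the results of Pauwels (2024). Testing inequalities on arcs, and the finiteness of the resulting exponents, are standard in analytic geometry (e.g., Kurdyka et al., 2000). We combine these with the selection theorem of Fefferman and Shvartsman (2018).

## 2 Preliminaries

### 2.1 Potential games and the KKT gap

Let $\mathcal X\subset\mathbb R^d$ be a compact polytope, and let $\Phi$ be an objective, to be maximized, whose gradient is $L$-Lipschitz on $\mathcal X$. Norms are Euclidean unless marked otherwise. Define
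$$\mathsf{KKTGap}(x)=\max_{x'\in\mathcal X}\langle\nabla\Phi(x),x'-x\rangle .$$

In a finite exact potential game, $\mathcal X$ is a product of simplices and $\Phi$ is multilinear. The KKT gap is then the sum of the players' best gains from deviating. It tends to zero exactly when play approaches the set of Nash equilibria. Gradients on a simplex matter only up to multiples of the all-ones vector.

### 2.2 FTRL and the potential property

Given a $\mu$-strongly convex regularizer $h$, FTRL is defined by
$$x(t)=\operatorname*{argmax}_{x\in\mathcal X}\{\langle y(t),x\rangle-h(x)\},\qquad y(t)=y(0)+\int_0^t\nabla\Phi(x(s))\,ds. \tag{1}$$
In *continuous time*, the first equation holds for $t\in\mathbb T=[0,\infty)$. In *discrete time*, it holds for $t\in\mathbb T=\{0,\eta,2\eta,\dots\}$, and $x$ is held constant until the next update. Players who use regularizers $h_i$ jointly follow (1) with $h=\sum_i h_i$.

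For $s,t\in\mathbb T$ and $x'\in\mathcal X$, optimality and strong convexity give
$$\langle y(t),x'-x(t)\rangle\le h(x')-h(x(t))\le\operatorname{osc}h:=\max h-\min h, \tag{2}$$
$$\langle y(t)-y(s),x(t)-x(s)\rangle\ge\mu\|x(t)-x(s)\|^2. \tag{3}$$
The maximizer in (1) is a Lipschitz function of the score $y$, so (1) has a unique solution.

To treat both time models together, we sample an interval $[s,t]$, with endpoints in $\mathbb T$, on a uniform grid with $n$ cells. In discrete time the mesh is $\eta$. In continuous time the grid is taken sufficiently fine. Write $x^k,y^k$ for the samples, and set
$$S=\sum_{k<n}\langle y^{k+1}-y^k,x^{k+1}-x^k\rangle .$$
For a continuous vector field $\xi$, the sum $\sum_{k<n}\langle y^{k+1}-y^k,\xi(x^k)\rangle$ equals $\int_s^t\langle\nabla\Phi(x),\xi(x)\rangle$ in discrete time. In continuous time, it tends to this integral as $n\to\infty$.

The following is a quantitative form of the known potential property (Anagnostides et al., 2026a,b).

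**Lemma 2.1.** *In discrete time, assume $\eta\le\mu/L$. Then $\Phi(x(t))$ is nondecreasing. Let $\Phi_\infty$ be its limit and let $E(t)=\Phi_\infty-\Phi(x(t))$. On a grid as above,*
$$nS\le 2(t-s)E(s),\qquad \sum_{k<n}\|x^{k+1}-x^k\|\le\sqrt{2(t-s)E(s)/\mu}. \tag{4}$$

Proofs omitted from Sections 2–4 appear in Appendix A.

## 3 A cubic potential and a cycling path

We first work with one learner on a simplex $\Delta$ with 88 actions. The three players enter at the end of Section 4.

### 3.1 The potential

There are three *main* actions with probabilities $u_1,u_2,u_3$, three *idle* actions with probabilities $m_1,m_2,m_3$, and one *slack* action. The remaining 81 *auxiliary* actions encode 27 signed variables, namely the coordinates of
$$w=(w_0,\dots,w_4)\in\mathbb R^5,\qquad b\in\mathbb R^2,\qquad c_0,\dots,c_4\in\mathbb R^2,\qquad \lambda_0,\dots,\lambda_4\in\mathbb R^2 .$$
Each signed variable $\zeta$ has three actions $\zeta^+,\zeta^-,\zeta^\circ$, and stands for the linear form $x_{\zeta^+}-x_{\zeta^-}$.

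Let $\Phi$ be the sum of the four polynomials
$$\begin{aligned}
\Phi_{\rm drive}&=w_0\Big(\sum_{j=1}^3w_ju_j-w_4\Big), &
\Phi_{\rm hold}&=\sum_{k=0}^4\langle\lambda_k,c_k-w_kb\rangle,\\
\Phi_{\rm aux}&=-\sum_\zeta x_{\zeta^\circ}(x_{\zeta^+}+x_{\zeta^-}), &
\Phi_{\rm gap}&=\sum_{j=1}^3m_j\Big(12u_j-\frac94\Big).
\end{aligned}$$
The first term drives the rotation, and the second cancels the gradient on $w$. The third supplies a margin of convexity for the interpolation. The fourth creates the profitable deviations.

### 3.2 The path

We define a path $z(\tau)$, where $\tau$ is logarithmic time and a prime denotes $d/d\tau$. All asymptotic estimates refer to $\tau\to\infty$. Fix
$$\alpha=\frac1{24},\qquad \nu=\frac1{12},\qquad \theta(\tau)=e^{\nu\tau}.$$

**Slow variables.** For $j=1,2,3$, set
$$u_j=\frac{2+\cos(5\tau-2\pi j/3)}{12},\qquad w_0=e^{-\tau/2},\qquad w_j=e^{-\tau/2}\frac{u_j'}{u_j},$$
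and set
$$w_4=e^{\tau/2}\int_\tau^\infty e^{-r}\sum_{j=1}^3\frac{u_j'(r)^2}{u_j(r)}\,dr .$$
Note that $\sum_ju_j=1/2$. Let $F(\tau)=\nabla_w\Phi_{\rm drive}$ along this path. Both $w$ and $F$ equal $e^{-\tau/2}$ times a smooth periodic function.

**Lemma 3.1 (The force on $w$ does no work).** *For all $\tau$, $\langle F(\tau),w'(\tau)\rangle=0$.*

*Proof.* Since $\sum_ju_j'=0$, we have $\Phi_{\rm drive}=-w_0w_4$ along the path. Its derivative is $e^{-\tau}\sum_j(u_j')^2/u_j$. This equals $\sum_jw_0w_ju_j'$, the contribution of $u$ to the chain rule. The contribution of $w$ is therefore zero. ∎

**Fast variables.** With $\mathbf n=(\cos\theta,\sin\theta)$, set
$$b=e^{-\tau/4}\mathbf n,\qquad c_k=w_kb,\qquad \lambda_k=e^{\tau/4}F_k\,\mathbf n .$$
In particular, $\langle\lambda_k,b\rangle=F_k$.

**Probabilities.** Put $\beta_\zeta=1/4$ for the coordinates of $b$ and $\lambda_k$, $\beta_\zeta=1/2$ for those of $w$, and $\beta_\zeta=3/4$ for those of $c_k$. Choose $K\ge1$ with $|\zeta(\tau)|\le Ke^{-\beta_\zeta\tau}$ for every signed variable, and define
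$$z_{\zeta^\pm}=Ke^{-\beta_\zeta\tau}\pm\frac{\zeta(\tau)}2,\qquad z_{\zeta^\circ}=e^{-(1+\alpha-\beta_\zeta)\tau}.$$
Write $\beta_a=\beta_\zeta$ for $a=\zeta^\pm$, and $\beta_a=1+\alpha-\beta_\zeta$ for $a=\zeta^\circ$. Every auxiliary action then satisfies
$$z_a=\Theta(e^{-\beta_a\tau}),\qquad z_a'=O(e^{(\nu-\beta_a)\tau}),\qquad \tfrac14\le\beta_a\le\beta^*:=\tfrac34+\alpha, \tag{5}$$
and the value $\beta^*$ is attained.

For the idle actions, put $g_j=12u_j-9/4=\cos(5\tau-2\pi j/3)-1/4$ and
$$m_j(\tau)=\exp\Big(\int_{-\infty}^\tau e^rg_j(r)\,dr\Big)\le\exp(-e^\tau/20). \tag{6}$$
The inequality holds because the cosine contributes at most $e^\tau/\sqrt{26}<e^\tau/5$ to the integral.

The slack action takes the remaining mass, which tends to $1/2$. Hence $z(\tau)$ lies in the relative interior $\operatorname{ri}\Delta$ for large $\tau$.

### 3.3 Gradients along the path

Let $f_\zeta$ be the derivative of $\Phi_{\rm drive}+\Phi_{\rm hold}$ with respect to the signed variable $\zeta$. Along the path,
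$$f_{w_k}=F_k-\langle\lambda_k,b\rangle=0,\qquad f_{\lambda_k}=0,\qquad f_{c_k}=\lambda_k,\qquad f_b=-\sum_kw_k\lambda_k. \tag{7}$$
The partial derivative of $\Phi$ at $z(\tau)$ is $0$ for the slack action, $g_j$ for the $j$th idle action, and $e^{-\tau}u_j'/u_j+12m_j$ for the $j$th main action. For an auxiliary action $a$,
$$e^\tau\partial_a\Phi(z(\tau))=-K_ae^{(\beta_a-\alpha)\tau}+e^\tau f_a, \tag{8}$$
where $(K_a,f_a)=(1,\pm f_\zeta)$ for $a=\zeta^\pm$, and $(K_a,f_a)=(2K,0)$ for $a=\zeta^\circ$.

**Lemma 3.2.** *For all large $\tau$, $\mathsf{KKTGap}(z(\tau))\ge1/5$.*

*Proof.* One of the three cosines is at least $1/2$, so $\max_jg_j\ge1/4$. The probabilities of the idle actions tend to zero, and so do the partial derivatives for all other actions. Hence $\langle\nabla\Phi(z),z\rangle\to0$. ∎

## 4 Main result: from the path to FTRL

We seek a small function $G$ such that FTRL with regularizer $H+G$ follows $z$. Put $\hat\tau=\tau$ in continuous time and $\hat\tau=\log(\eta\lfloor e^\tau/\eta\rfloor)$ in discrete time. Implicit constants may now depend on $\eta$. By (1), the gradient $v(\tau)$ of $G$ at $z(\tau)$ should satisfy
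$$v'(\tau)=e^\tau\nabla\Phi(z(\hat\tau))-(\log z(\tau))', \tag{9}$$
where the logarithm is taken coordinatewise. For a primitive $v$ of (9), define the candidate tangent planes
$$A_\tau(x)=\langle v(\tau),x\rangle+\int_\tau^\infty\langle v'(r),z(r)\rangle\,dr .$$

**Lemma 4.1 (Size).** *The integral converges, and the constants of integration in $v$ can be chosen so that:*

1. *$A_\tau(z(\tau))\to0$ and $\limsup_{\tau\to\infty}\max_\Delta A_\tau\le0$;*
2. *$A_\tau\to-\infty$ uniformly on compact subsets of $\operatorname{ri}\Delta$.*

The next lemma is the core of the construction. It says that each plane lies strictly above all the others at its own point of the path.

**Lemma 4.2 (Convex consistency).** *For all sufficiently large $\sigma$ and $\tau$, with $I$ the interval between them,*
$$A_\sigma(z(\sigma))-A_\tau(z(\sigma))\ge\frac12\int_Ie^{-\alpha r}\big|1-e^{-\beta^*(\sigma-r)}\big|\,dr .$$

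We also need to smooth a convex function without changing its gradient on the path.

**Lemma 4.3 (Smoothing).** *Let $G_0$ be continuous and convex on $\Delta$, and $C^\infty$ near a relatively closed set $\Gamma\subset\operatorname{ri}\Delta$. For every $\varepsilon>0$, there is a continuous $G$ on $\Delta$ that is $C^\infty$ on $\operatorname{ri}\Delta$ and satisfies $|G-G_0|\le\varepsilon$, $\nabla^2G\succeq-\varepsilon\,\mathrm{Id}$, and $\nabla G=\nabla G_0$ on $\Gamma$.*

We now prove Theorem 1.1. It suffices to obtain $|h-H|\le3\varepsilon$ and then rename $\varepsilon$.

**The regularizer.** Choose $\tau_1$ so large that Lemmas 3.2 and 4.2 apply on $[\tau_1,\infty)$. Require also that $z(\tau)\in\operatorname{ri}\Delta$, $\max_\Delta A_\tau\le\varepsilon$, and $A_\tau(z(\tau))>-\varepsilon$ there. Let $\mathcal T=\{\tau\ge\tau_1:e^\tau\in\mathbb T\}$, and define
$$G_0=\max\Big\{-\varepsilon,\ \sup_{\tau\in\mathcal T}A_\tau\Big\}.$$
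This function is convex and lower semicontinuous, and $|G_0|\le\varepsilon$. A finite convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Theorem 10.2), so $G_0$ is continuous.

Fix $\tau_0\in\mathcal T$ with $\tau_0>\tau_1$, and let $\Gamma=\{z(\sigma):\sigma\in\mathcal T,\ \sigma\ge\tau_0\}$. The path eventually leaves every compact subset of $\operatorname{ri}\Delta$, so $\Gamma$ is relatively closed.

Consider $z(\sigma)\in\Gamma$. By Lemmas 4.1(2) and 4.2, only planes with $\tau$ close to $\sigma$ affect $G_0$ near this point. In discrete time, this means that $G_0=A_\sigma$ locally. In continuous time, the bound in Lemma 4.2 is quadratic in $\tau-\sigma$ near $\sigma$. The smooth function $\tau\mapsto A_\tau(z(\sigma))$ therefore has a nondegenerate maximum at $\sigma$. By the implicit function theorem, the maximizing $\tau$ depends smoothly on the point.

In both cases $G_0$ is smooth near $z(\sigma)$, with gradient $v(\sigma)$ at that point. Apply Lemma 4.3 to obtain $G$, and put
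$$h_q(x)=\mathrm{KL}(x\,\|\,q)+G(x),\qquad q_a\propto z_a(\tau_0)e^{v_a(\tau_0)} .$$
Since $\nabla^2H(\xi,\xi)\ge\|\xi\|_1^2$, the function $h_q-(1-\varepsilon)H$ is convex. Thus $h_q$ is strongly convex and steep.

By (9), for $\tau\in\mathcal T$ with $\tau\ge\tau_0$,
$$\nabla h_q(z(\tau))=\int_{\tau_0}^\tau e^r\nabla\Phi(z(\hat r))\,dr$$
up to a multiple of the all-ones vector. Hence $x(t)=z(\log(e^{\tau_0}+t))$, for $t\in\mathbb T$, is the solution of (1) with $y(0)=0$. Its KKT gap is always at least $1/5$.

**Three players.** Homogenize $\Phi$ to a cubic form $\hat\Phi$ by multiplying its monomials by powers of $\sum_ax_a$. Let $U$ be the symmetric trilinear form with $U(x,x,x)=3\hat\Phi(x)$, and give all three players the payoff $U$.

When both opponents play $x\in\Delta$, a player's payoff vector is $\nabla\hat\Phi(x)$. This equals $\nabla\Phi(x)$ up to a multiple of the all-ones vector. So $(x(t),x(t),x(t))$ is the FTRL trajectory of the game, and each player can gain at least $1/5$. The game does not depend on $\varepsilon$ or $\eta$, which proves the last assertion of the theorem.

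**Removing the prior.** Choose a rational distribution $\tilde q$ with $|\log(\tilde q_a/q_a)|\le\varepsilon$ for all $a$, and let $N$ be a common denominator. Replace each action $a$ by $N\tilde q_a$ identical copies. Let $P$ be the linear map that adds up the probabilities of copies, and define
$$h(\tilde x)=H(\tilde x)+G(P\tilde x)+\langle\log(\tilde q/q),P\tilde x\rangle .$$
Then $|h-H|\le3\varepsilon$, and $h$ is smooth on the relative interior. Since $\|P\xi\|\le\|\xi\|_1$, the function $h-(1-\varepsilon)H$ is convex.

Copies always have equal scores, so FTRL splits probability equally among them. On such strategies, $h(\tilde x)=h_q(P\tilde x)-\log N$. The new trajectory therefore projects onto the old one and has the same gains from deviating. This completes the proof of Theorem 1.1. ∎

## 5 Convergence for two players and for $C^1$ regularizers

Along the path above, the remaining potential $E(t)$ has order exactly $1/t$. Any faster decay forces stationarity. Throughout this section we work under the hypotheses of Lemma 2.1. The proofs are in Appendix B.

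**Lemma 5.1.** *If $tE(t)\to0$, then $\mathsf{KKTGap}(x(t))\to0$.*

We prove $tE(t)\to0$ in the settings of both Theorem 1.2 and Theorem 1.3 by ruling out the following intervals.

**Lemma 5.2 (Slow windows).** *If $tE(t)\not\to0$, there are $\kappa>0$ and intervals $[t_i,t_i+T_i]$, with endpoints in $\mathbb T$, such that*
$$\gamma_i:=E(t_i)\to0,\qquad E(t_i+T_i)\ge\gamma_i/2,\qquad T_i\gamma_i\to\kappa .$$

By (4), the trajectory has bounded length on these windows. For a quadratic objective, we reach a contradiction by bounding the regret against one accumulation point. For an analytic objective, we need a moving comparator $x+\xi(x)$, and we use the following condition on the regularizer.

**Definition 5.3.** A continuous convex function $R$ on $\mathcal X$ is *mild* if $\omega_R(\delta)\to0$ as $\delta\to0$, where
$$\omega_R(\delta)=\sup\Big\{\frac{R(x+\rho\xi)+R(x-\rho\xi)-2R(x)}{\rho^2}:\ x\pm\xi\in\mathcal X,\ \|\xi\|\le\delta,\ 0<\rho\le\tfrac12\Big\}.$$

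On a product of simplices, $x\pm\xi\in\mathcal X$ implies $|\xi_a|\le x_a$. The quotient is then at most $2\|\xi\|_1$ for $R=H$. It is at most $4\sum_a|\xi_a|^p$ for $R=-\sum_ax_a^p$ with $0<p<1$. Sums of mild functions are mild, so different players may use different regularizers.

The comparator comes from the next lemma.

**Lemma 5.4 (A Lipschitz Łojasiewicz inequality).** *Let $\Phi$ be analytic near a polytope $\mathcal X$, let $\ell\in\mathbb R$, and set*
$$\Sigma_\gamma=\{x\in\mathcal X:\gamma/2\le\ell-\Phi(x)\le\gamma\}.$$
*There are $c,C>0$ with the following property. For every $\delta>0$ and all sufficiently small $\gamma>0$, some $C$-Lipschitz map $\xi:\Sigma_\gamma\to\mathbb R^d$ satisfies*
$$x\pm\xi(x)\in\mathcal X,\qquad \|\xi(x)\|\le\delta,\qquad \langle\nabla\Phi(x),\xi(x)\rangle\ge c\gamma .$$

The classical Łojasiewicz inequality provides a short improving vector at each point separately. Lemma 5.4 chooses these vectors with a Lipschitz constant independent of $\gamma$ and $\delta$. We can then sum by parts along the trajectory, which avoids differentiating $\nabla G$.

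## 6 Conclusions

Strong convexity and a monotone potential do not make FTRL approach Nash equilibria in finite potential games, even when the regularizer is uniformly close to entropy. Three players is the exact threshold for this failure. Continuous differentiability up to the boundary prevents it for any number of players.

Our counterexample uses a nonseparable regularizer built for the game and the learning rate. We do not claim that it persists when the initial scores are perturbed. Our positive results concern the set of equilibria and do not assert convergence to a single point. Two natural classes remain undecided with three or more players: arbitrary separable regularizers, and Lipschitz regularizers that are not differentiable.

## A Omitted proofs

### A.1 Proof of Lemma 2.1

In discrete time, smoothness, (3), and $\eta\le\mu/L$ give
$$\begin{aligned}\Phi(x^{k+1})-\Phi(x^k)&\ge\frac1\eta\langle y^{k+1}-y^k,x^{k+1}-x^k\rangle-\frac L2\|x^{k+1}-x^k\|^2\\&\ge\frac1{2\eta}\langle y^{k+1}-y^k,x^{k+1}-x^k\rangle\ge0.\end{aligned}$$
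Summing proves the first bound in (4).

In continuous time, $x$ is Lipschitz, and (3) gives $\frac d{dt}\Phi(x)=\langle\dot y,\dot x\rangle\ge\mu\|\dot x\|^2$ almost everywhere. As the grid is refined,
$$\frac{nS}{t-s}\to\int_s^t\langle\nabla\Phi(x),\dot x\rangle=E(s)-E(t).$$
This proves the first bound when $E(s)>0$. When $E(s)=0$, the trajectory is constant on $[s,t]$ and $S=0$.

In both models, (3) and Cauchy–Schwarz give $\sum_k\|x^{k+1}-x^k\|\le\sqrt{nS/\mu}$. ∎

### A.2 Proof of Lemma 4.1

We first bound the sampling error $e^\tau[\nabla\Phi(z(\hat\tau))-\nabla\Phi(z(\tau))]$, which vanishes in continuous time. In discrete time, $\tau-\hat\tau=O(e^{-\tau})$. For a non-idle action, Section 3.3 shows that the derivative of $\partial_a\Phi(z(\tau))$ is $O(e^{(\nu-1/4)\tau})=O(e^{-\tau/6})$. Its sampling error is therefore $O(e^{-\tau/6})$.

For an idle action, the sampling error is $O(1)$. It also has a bounded primitive. Indeed, with $\varphi(t)=g_j(\log t)$, the trapezoid rule gives
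$$\int_{k\eta}^{(k+1)\eta}\big(\varphi(k\eta)-\varphi(t)\big)\,dt=-\frac\eta2\big(\varphi((k+1)\eta)-\varphi(k\eta)\big)+O(k^{-2}),$$
and the main terms telescope.

Apart from the sampling error, $v_a'$ equals $12e^\tau m_j$ for the $j$th main action, $-z_a'/z_a$ for the slack action, and $0$ for an idle action. Together with (8), this yields
$$v_a'=\begin{cases}-K_ae^{(\beta_a-\alpha)\tau}+e^\tau f_a-z_a'/z_a+O(e^{-\tau/6})&a\text{ auxiliary},\\ O(e^{-\tau/6})&a\text{ main or slack},\\ O(1),\text{ with bounded primitive}&a\text{ idle}.\end{cases} \tag{10}$$
Choose the constants of integration so that $v_a\to0$ for the main and slack actions, and so that $v_a$ is bounded and nonpositive for the idle actions.

Now let $a$ be auxiliary. By (7), $e^\tau f_a$ is either zero or a product of $e^{\beta_a\tau}$, a smooth periodic function, and one of $\cos\theta,\sin\theta$. One integration by parts shows that its primitive is $O(e^{(\beta_a-\nu)\tau})$. Also $\log z_a=O(\tau)$. Since $\alpha<\nu<\beta_a$, every choice of constant gives
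$$v_a=-\Big(\frac{K_a}{\beta_a-\alpha}+o(1)\Big)e^{(\beta_a-\alpha)\tau}.$$
It follows that $\langle v,z\rangle\to0$ and $\limsup_\tau\max_av_a\le0$. Moreover, $\langle v,x\rangle\to-\infty$ uniformly on compact subsets of $\operatorname{ri}\Delta$.

Finally, (7) gives
$$\sum_{a\text{ auxiliary}}f_az_a=\sum_k\langle\lambda_k,c_k-w_kb\rangle=0. \tag{11}$$
By (5), (6), (10), and (11), $\langle v',z\rangle=O(e^{-\alpha\tau})$. The integral in $A_\tau$ therefore converges and tends to zero. ∎

### A.3 Proof of Lemma 4.2

Fix $\sigma$. Write $s=\sigma-r$ and $W(r)=e^{-\alpha r}|1-e^{-\beta^*s}|$. Since $\partial_rA_r(x)=\langle v'(r),x-z(r)\rangle$ almost everywhere,
$$A_\sigma(z(\sigma))-A_\tau(z(\sigma))=\int_\tau^\sigma\langle v'(r),z(\sigma)-z(r)\rangle\,dr. \tag{12}$$
We split $v'$ according to (10). All constants below are independent of $\sigma$, $\tau$, and $r$.

**The leading terms.** The sum $z_{\zeta^+}+z_{\zeta^-}=2Ke^{-\beta_\zeta\tau}$ does not oscillate. The terms $-K_ae^{(\beta_a-\alpha)r}$ therefore contribute exactly
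$$2Ke^{-\alpha r}\sum_\zeta\Big[\big(1-e^{-\beta_\zeta s}\big)+\big(1-e^{-(1+\alpha-\beta_\zeta)s}\big)\Big]$$
to the integrand. Every summand has the sign of $s$, which matches the orientation of the integral. The exponent $\beta^*$ occurs among them. Their contribution to (12) is thus at least $\int_IW$.

**The entropy and remainder terms.** For fixed $s$, the quantity $|1-e^{-\beta s}|$ is nondecreasing in $\beta>0$. Hence, if $\varphi'(r)=O(e^{-\beta r})$ with $0<\beta\le\beta^*$, then
$$|\varphi(\sigma)-\varphi(r)|\le Ce^{-\beta r}|1-e^{-\beta s}|\le Ce^{(\alpha-\beta)r}W(r). \tag{13}$$

For auxiliary $a$, we have $z_a'/z_a=O(e^{\nu r})$ by (5). Apply (13) to $z_a$ with $\beta=\beta_a-\nu$. The term $-z_a'/z_a$ then contributes at most
$$Ce^{(2\nu+\alpha-1/4)r}W(r)=Ce^{-r/24}W(r)$$
in absolute value.

Both $z$ and $z'$ are bounded, so $\|z(\sigma)-z(r)\|\le C\min\{1,|s|\}\le C'e^{\alpha r}W(r)$. All terms of size $O(e^{-r/6})$ in (10) therefore contribute $O(e^{-r/8})W(r)$.

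For an idle action, (6) lets us apply (13) with $\beta=\beta^*$. Its contribution is $O(e^{-3r/4})W(r)$.

**The oscillating terms.** By (7) and (11), the terms $e^rf_a$ contribute
$$e^r\sum_k\big\langle\lambda_k(r),c_k(\sigma)-w_k(r)b(\sigma)\big\rangle=e^{r-s/4}\langle F(r),w(\sigma)-w(r)\rangle\cos\big(\theta(\sigma)-\theta(r)\big).$$
Write this as $Q(r)\,\theta'(r)\cos(\theta(\sigma)-\theta(r))$, where
$$Q(r)=\nu^{-1}e^{-\sigma/4}e^{(5/4-\nu)r}\langle F(r),w(\sigma)-w(r)\rangle .$$
Since $Q(\sigma)=0$, integration by parts bounds the absolute value of its integral by
$$|Q(\tau)|+\int_I|Q'|\le2\int_I|Q'| .$$
When we differentiate $Q$, the term containing $\langle F(r),w'(r)\rangle$ vanishes by Lemma 3.1. What remains is
$$Q'(r)=\nu^{-1}e^{(1-\nu)r-s/4}\big\langle(\tfrac54-\nu)F(r)+F'(r),\,w(\sigma)-w(r)\big\rangle .$$
Now $F,F'=O(e^{-r/2})$, and $\|w(\sigma)-w(r)\|\le Ce^{-r/2}|1-e^{-s/2}|$. Therefore
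$$|Q'(r)|\le Ce^{-\nu r}\big|e^{-s/4}-e^{-3s/4}\big|\le Ce^{-\nu r}\big|1-e^{-3s/4}\big|\le Ce^{-r/24}W(r).$$

Combining the three parts, (12) is at least $\int_I(1-Ce^{-r/24})W(r)\,dr$. The lemma follows when $\min\{\sigma,\tau\}$ is large. ∎

### A.4 Proof of Lemma 4.3

We use the classical device of mollifying with a variable radius. Work in the affine hull of $\Delta$, and let $D(x)$ be the distance from $x$ to the relative boundary.

There is a smooth $\chi\ge0$ on $\operatorname{ri}\Delta$, with zero set exactly $\Gamma$, such that $\chi+\|\nabla^2\chi\|$ lies below any prescribed positive continuous function. To construct it, take countably many nonnegative bump functions compactly supported in $\operatorname{ri}\Delta\setminus\Gamma$, whose positivity sets cover that set. Then add them with sufficiently rapidly decreasing positive coefficients.

Require $\chi\le\delta D$ for a small $\delta<1/2$. For a smooth probability density $\phi$ supported in the unit ball, define
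$$G(x)=\int G_0(x+\chi(x)\xi)\,\phi(\xi)\,d\xi .$$
A change of variables shows that $G$ is smooth where $\chi>0$. It is smooth near $\Gamma$ because $G_0$ is. On $\Gamma$, both $\chi$ and $\nabla\chi$ vanish, so $\nabla G=\nabla G_0$ there. By uniform continuity, $G$ extends continuously to $\Delta$, and $|G-G_0|\le\varepsilon$ when $\delta$ is small.

Within distance $D(x)/2$ of $x$, the subgradients of $G_0$ have norm at most $2\operatorname{osc}G_0/D(x)$. If $G_0$ is smooth, the Hessian of $x\mapsto G_0(x+\chi(x)\xi)$ is a positive semidefinite matrix plus $\langle\nabla G_0,\xi\rangle\nabla^2\chi$. It is therefore at least $-\varepsilon\,\mathrm{Id}$, provided that we also require
$$\|\nabla^2\chi\|\le\frac{\varepsilon D}{1+3\operatorname{osc}G_0}.$$
For general $G_0$, apply this calculation locally to ordinary mollifications of $G_0$, which are convex, and pass to the locally uniform limit. Thus $G+\frac\varepsilon2\|\cdot\|^2$ is convex. ∎

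## B Proofs of the convergence results

### B.1 Proof of Lemma 5.1

Fix $\delta\in(0,1)$. By (4), for $t\in\mathbb T$,
$$\sup_{s\in[\delta t,t]}\|x(t)-x(s)\|^2\le 2tE(\delta t)/\mu\to0 .$$
The interval $[0,\delta t]$ contributes $O(\delta)$ to $y(t)/t$. Since $\delta$ is arbitrary, $y(t)/t-\nabla\Phi(x(t))\to0$. Dividing (2) by $t$ and maximizing over $x'$ proves the claim. ∎

### B.2 Proof of Lemma 5.2

The hypothesis implies $E(t)>0$ for all $t$. For $\kappa>0$ and $t\in\mathbb T$, let $t^+$ be the largest element of $\mathbb T$ not exceeding $t+\kappa/E(t)$. If, for some $\kappa$, there are arbitrarily large $t$ with $E(t^+)\ge E(t)/2$, the intervals $[t,t^+]$ are as required.

Otherwise, fix any $\kappa$, start from a large $s_0\in\mathbb T$, and set $s_{k+1}=s_k^+$. Then $s_k\to\infty$ and $E(s_{k+1})<E(s_k)/2$. Hence
$$s_{k+1}\le s_0+\sum_{j\le k}\frac{\kappa}{E(s_j)}\le s_0+\frac{2\kappa}{E(s_k)} .$$
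For $t\in[s_k,s_{k+1}]$, this gives $tE(t)\le s_0E(s_k)+2\kappa$. So $\limsup_t tE(t)\le2\kappa$ for every $\kappa>0$, a contradiction. ∎

### B.3 Proof of Theorem 1.2

By Lemmas 5.1 and 5.2, it suffices to rule out slow windows. Suppose that they exist. Let $s_i\in\mathbb T$ be a time nearest to the midpoint of the $i$th window. Along a subsequence, $x(s_i)\to p$, and then $\Phi(p)=\Phi_\infty$. Because $\Phi$ is quadratic,
$$2E(t)=\langle\nabla\Phi(x(t)),p-x(t)\rangle+\langle\nabla\Phi(p),p-x(t)\rangle. \tag{14}$$

In each simplex factor, choose a reference action that maximizes the partial derivative of $\Phi$ at $p$ among the actions in the support of $p$. Let $a^*$ be the reference action in the factor containing $a$, and put
$$d_a=\partial_{a^*}\Phi(p)-\partial_a\Phi(p).$$
If $d_a<0$, then $p_a=0$. Consequently, for all $x\in\mathcal X$,
$$\langle\nabla\Phi(p),p-x\rangle=\sum_ad_a(x_a-p_a)\le\sum_{a:\,d_a>0}d_ax_a. \tag{15}$$

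For $\delta\in(0,1/4)$, let $s_i^\pm\in\mathbb T$ be nearest to $s_i\pm\delta T_i$. By (4), $\|x(t)-p\|\le\sqrt{2\delta\kappa/\mu}+o(1)$ on $[s_i^-,s_i^+]$. Fix $\delta$ so small that, for large $i$, throughout this interval,
$$x_{a^*}(t)\ge p_{a^*}/2\quad\text{and}\quad\partial_{a^*}\Phi(x(t))-\partial_a\Phi(x(t))\ge d_a/2\qquad\text{whenever }d_a>0 .$$
We bound the integrals of both terms in (14) over $J_i=[s_i,s_i^+]$.

**The second term.** Suppose $d_a>0$, and let $D_a=y_{a^*}-y_a$. Apply (2) at time $s_i^-$ to the strategy that moves mass $p_{a^*}/2$ from $a^*$ to $a$. This gives $D_a(s_i^-)\ge-2\operatorname{osc}h/p_{a^*}$. The difference $D_a$ then grows at rate at least $d_a/2$. Hence $D_a\ge c_0T_i$ on $J_i$, for some $c_0>0$ and all large $i$.

Next apply (2), at $t\in J_i\cap\mathbb T$, to the strategy $x'$ that moves all the mass of $a$ to $a^*$. We obtain
$$c_0T_i\,x_a(t)\le h(x')-h(x(t)).$$
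The right side is bounded, so $x_a(t)=O(1/T_i)$. Thus $\|x'-x(t)\|\to0$ uniformly, and uniform continuity of $h$ improves the bound to $x_a(t)=o(1/T_i)$. By (15), the integral of the second term is at most $o(1)$.

**The first term.** Let $h^*$ be the conjugate of $h$ on $\mathcal X$, and let
$$B(y)=h(p)+h^*(y)-\langle y,p\rangle\ge0 .$$
On a grid of $J_i$, the point $x^{k+1}$ is a subgradient of $h^*$ at $y^{k+1}$. Therefore $B(y^{k+1})-B(y^k)\le\langle y^{k+1}-y^k,x^{k+1}-p\rangle$. Summing gives
$$\sum_k\langle y^{k+1}-y^k,p-x^k\rangle\le B(y(s_i))+S .$$
By (4), $S\le2\eta\gamma_i$ in discrete time, and $S\to0$ under refinement in continuous time. The integral of the first term is thus at most $B(y(s_i))+o(1)$.

It remains to show that $B(y(s_i))\to0$. Write $x=x(s_i)$ and $y=y(s_i)$, so that
$$B(y)=h(p)-h(x)+\langle y,x-p\rangle .$$
Let $\rho$ be half the smallest positive coordinate of $p$. If $0<\|x-p\|\le\rho$, then $x+\rho(x-p)/\|x-p\|$ belongs to $\mathcal X$. By (2), $\langle y,x-p\rangle\le\|x-p\|\operatorname{osc}h/\rho$. Continuity of $h$ now gives $B(y(s_i))\to0$.

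We conclude that $\int_{J_i}2E\le o(1)$. But $\int_{J_i}2E\ge\gamma_i|J_i|\to\delta\kappa>0$, a contradiction. The potential of a finite two-player game is bilinear, so the statement about games follows. ∎

### B.4 Proof of Lemma 5.4

We use the following finiteness principle.

**Theorem B.1** (Fefferman and Shvartsman, 2018, Theorem 1.1). *Let $\mathcal K$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that the restriction of $\mathcal K$ to every set of at most $2^d$ points has a $1$-Lipschitz selection. Then $\mathcal K$ has a $C$-Lipschitz selection, where $C$ depends only on $d$.*

We also use standard facts about the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets (van den Dries and Miller, 1996):

- The restrictions of $\Phi$ and $\nabla\Phi$ to $\mathcal X$ are definable.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
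- A definable family of nonempty sets has a definable selection.
- Near $0^+$, a definable function of one variable is a convergent Puiseux series, which may be differentiated termwise.

The set $\Sigma_\gamma$ is either empty for all small $\gamma$ or nonempty for all small $\gamma$. Only the second case needs proof. Put $N=2^d$. For a tuple $\mathbf p=(p_1,\dots,p_N)\in\Sigma_\gamma^N$, let $V(\mathbf p,\gamma,\delta)\ge0$ be the maximum of $\min_i\langle\nabla\Phi(p_i),\xi_i\rangle/\gamma$ subject to
$$p_i\pm\xi_i\in\mathcal X,\qquad\|\xi_i\|\le\delta,\qquad\|\xi_i-\xi_j\|\le\|p_i-p_j\|\qquad(1\le i,j\le N). \tag{16}$$
Let $V(\gamma,\delta)$ be the infimum over all tuples. These functions are definable. We can therefore choose a definable tuple $\mathbf p(\gamma,\delta)$ whose value is at most $V(\gamma,\delta)+\gamma$.

Write $\mathcal X=\{x:l_k(x)\ge0\text{ for all }k\}$ with finitely many affine functions $l_k$. Consider the finite collection of functions $\varphi(\gamma,\delta)$ consisting of all coordinates of the differences $p_i-p_j$ and all values $l_k(p_i)$. For fixed $\delta$, each $\varphi$ either vanishes for all small $\gamma$ or has a rational leading exponent
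$$r_\varphi(\delta)=\lim_{\gamma\downarrow0}\frac{\gamma\,\partial_\gamma\varphi}{\varphi}.$$
The function $r_\varphi$ is definable and takes only rational values, so it takes finitely many values. Choose $M\ge1$ strictly larger than the absolute values of all these exponents. This constant does not depend on $\delta$.

Fix $\delta$, and set
$$\xi_i=-\frac\gamma M\,\partial_\gamma p_i .$$
For small $\gamma$, every function in the collection satisfies $|\gamma\,\partial_\gamma\varphi|\le M|\varphi|$. This gives the first and third conditions in (16). Each $p_i$ is a bounded Puiseux series, so $\xi_i\to0$, which gives the second.

Next, $\ell-\Phi(p_i)$ lies between $\gamma/2$ and $\gamma$. Its Puiseux series therefore begins with $a_i\gamma$, for some $a_i\in[1/2,1]$. Hence
$$\langle\nabla\Phi(p_i),\xi_i\rangle=\frac\gamma M\,\partial_\gamma\big(\ell-\Phi(p_i)\big)=\frac\gamma M\big(a_i+o(1)\big).$$
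The chosen tuple is within $\gamma$ of being the worst one. Thus $V(\gamma,\delta)\ge c:=1/(3M)$ for all small $\gamma$.

For such $\gamma$, the sets
$$\mathcal K(x)=\{\xi:\ x\pm\xi\in\mathcal X,\ \|\xi\|\le\delta,\ \langle\nabla\Phi(x),\xi\rangle\ge c\gamma\},\qquad x\in\Sigma_\gamma,$$
are nonempty, compact, and convex. They admit a $1$-Lipschitz selection on any $N$ points. Theorem B.1 completes the proof. ∎

### B.5 Proof of Theorem 1.3

Suppose again that slow windows exist. Take $c,C$ from Lemma 5.4 with $\ell=\Phi_\infty$. Fix $\varepsilon>0$, and choose a Lipschitz map $\Psi$ with $\|\nabla G-\Psi\|\le\varepsilon$ on $\mathcal X$. Then fix $\delta>0$.

On the $i$th window, the trajectory lies in $\Sigma_{\gamma_i}$. For large $i$, let $\xi$ be the field given by Lemma 5.4, and write $\xi^k=\xi(x^k)$ on a grid of the window. In continuous time, take the grid sufficiently fine. Since $T_i\gamma_i\to\kappa$, Lemma 5.4 and (4) give
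$$\sum_k\langle y^{k+1}-y^k,\xi^k\rangle\ge\frac{c\kappa}2,\qquad nS\le3\kappa,\qquad\sum_k\|x^{k+1}-x^k\|\le\Lambda:=\sqrt{3\kappa/\mu}. \tag{17}$$
We may assume $n\ge2/\varepsilon$, because $T_i\to\infty$.

Optimality in (1) gives $y^k=\nabla G(x^k)+r^k$, where $r^k$ is a subgradient at $x^k$ of $R$, extended by $+\infty$ outside $\mathcal X$. We split the first sum in (17) accordingly.

**The $C^1$ part.** Bound the increments of $\Psi$ directly, and sum the increments of $\nabla G-\Psi$ by parts. Since $\|\xi^k\|\le\delta$ and $\xi$ is $C$-Lipschitz,
$$\sum_k\langle\nabla G(x^{k+1})-\nabla G(x^k),\xi^k\rangle\le\operatorname{Lip}(\Psi)\,\delta\Lambda+2\varepsilon\delta+\varepsilon C\Lambda. \tag{18}$$

**The mild part.** Put $\rho=1/(\varepsilon n)\le1/2$. The points $x^k\pm\rho\xi^k$ lie in $\mathcal X$, and
$$\begin{aligned}R(x^k+\rho\xi^k)&\ge R(x^{k+1})+\langle r^{k+1},x^k+\rho\xi^k-x^{k+1}\rangle,\\ R(x^{k+1})&\ge R(x^k)+\langle r^k,x^{k+1}-x^k\rangle,\\ R(x^k-\rho\xi^k)&\ge R(x^k)-\rho\langle r^k,\xi^k\rangle .\end{aligned}$$
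Adding these inequalities and using Definition 5.3 yields
$$\rho\langle r^{k+1}-r^k,\xi^k\rangle\le\rho^2\omega_R(\delta)+\langle r^{k+1}-r^k,x^{k+1}-x^k\rangle .$$
Because $G$ is convex, the last terms sum to at most $S$. Therefore
$$\sum_k\langle r^{k+1}-r^k,\xi^k\rangle\le n\rho\,\omega_R(\delta)+\frac S\rho\le\frac{\omega_R(\delta)}\varepsilon+3\kappa\varepsilon. \tag{19}$$

Combining (17)–(19),
$$\frac{c\kappa}2\le\operatorname{Lip}(\Psi)\,\delta\Lambda+2\varepsilon\delta+\frac{\omega_R(\delta)}\varepsilon+\varepsilon(C\Lambda+3\kappa).$$
The constants $c,C,\kappa,\Lambda$ depend on neither $\delta$ nor $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives a contradiction. Hence $tE(t)\to0$, and Lemma 5.1 proves the theorem. ∎
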